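# Learning invariance from time sequences and Kazhdan's property (T)

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step learning under a group of invariances is often analyzed with an oracle for invariant features, on the grounds that unlabeled time sequences could supply these features. We determine when they can. Let a locally compact second countable group $G$ act in an unknown measurable way, preserving the marginal and a noise-free binary label. If $G$ has Kazhdan's property (T), then every learnable statistical model with at most $k$ ergodic components can be learned to error $O(\epsilon)$ from $\lceil k/\epsilon\rceil$ labels and a bounded number of unlabeled pairs of frames. If it does not, there are models in which one label suffices given the oracle, yet no fixed budget of adaptively chosen moves improves the order of the supervised rate.

For finite hypothesis classes we find the worst-case minimax error from $m$ labels and $u$ sequences, up to universal constants. It is $\min\{1,\,k/m+d/(m+\kappa u)\}$, where $d$ and $k$ measure the class before and after invariance is imposed, and $\kappa$ is a Kazhdan constant. We also find the rate for learning a product of groups in several steps, when the factors after the first are explored through finite sets of moves. It is given by a recursion that says how far down the hierarchy each source of data should be used.

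## 1 Introduction

A common account of multi-step learning is that early steps remove nuisance transformations, leaving a problem that needs few labels. Fraser (2016) made this precise for joint statistical models. In her smooth example the label is invariant under an unknown circle action. Single-step learning is impossible, while an oracle for the invariant feature reduces the task to learning a threshold. As a source of such features she points to time sequences, whose frames lie along orbits. This idea goes back to Földiák (1991) and Wiskott and Sejnowski (2002), and is central to the theory of Poggio et al. (2012).

Finitely many frames, however, can only show that a feature varies slowly. The oracle certifies that it does not vary at all. We ask when this gap can be closed, and at what price, if the group is known but its action is not.

We give three answers, for noise-free labels and measure-preserving actions.

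- For finite hypothesis classes, one sequence is worth $\kappa$ labels in the worst case, until the oracle rate is reached (Theorem 1). The number $\kappa$ depends only on the group and on how the sequences move.
- For a product of groups, each with its own data and all but the first explored through finite sets of moves, the rate is given by an explicit recursion (Theorem 2).
- Time sequences can replace the oracle in all learnable models with finitely many ergodic components exactly when the group has property (T) (Theorem 3). If the marginal need not be invariant, the criterion for finite classes becomes compactness (Theorem 4).

Earlier guarantees for learning from related pairs of inputs assume an expansion property of the data distribution. This is so for co-training (Balcan, Blum and Yang, 2004), self-training (Wei et al., 2021) and contrastive learning (HaoChen et al., 2021). We assume none, and ask when the group forces it. The gain from a known action is studied by Bietti et al. (2021), among others. Recent work on discovering symmetries treats finite or compact groups (Soleymani et al., 2026; Tahmasebi and Weber, 2026).

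The link between property (T) and almost invariant sets is due to Connes and Weiss (1980) and Schmidt (1980); see also Glasner and Weiss (1997). Proposition 1 below is a version of it. Our two-step learner follows the filter-and-cover method of Balcan and Blum (2010). The new contributions are the characterizations of learnability, the matching minimax bounds and the multi-step recursion.

Section 2 sets up the problem, and Sections 3 and 4 introduce our two tools. Sections 5 and 6 contain the theorems and Section 7 applies them. The two longer constructions are in the appendices.

## 2 Setting up the learning problem

Throughout, $G$ is a nontrivial locally compact second countable group. Actions are Borel actions on standard Borel spaces. We identify the label set $\{0,1\}$ with $\mathbb F_2$.

A *$G$-problem* $p$ on $X$ consists of an action of $G$, an invariant probability measure $\mu$, and a binary target $f_p$ with $f_p(gx)=f_p(x)$ almost surely for each $g$. A *statistical model* $\mathcal P$ is a set of $G$-problems on the same $X$. The learner knows $\mathcal P$ but not $p$. We write $\operatorname{dist}(f,f')=\mu(f\ne f')$, so the error of $f$ is $\operatorname{dist}(f,f_p)$.

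Labeled examples are independent copies of $(x,f_p(x))$ with $x\sim\mu$. A *clip law* is a probability measure $\nu$ on finite tuples $(g_1,\dots,g_T)$ from $G$. A *clip* is the unlabeled sequence
$$(x,g_1x,\dots,g_Tx),$$
with $x\sim\mu$ and the tuple drawn independently from $\nu$. Different clips are independent. When $T=1$ we speak of *pairs*. Our upper bounds never use the elements $g_t$, and our lower bounds allow the learner to see them.

For given sample sizes, the *minimax error* $R(\mathcal P)$ is the infimum of those $\epsilon$ for which some learner has error at most $\epsilon$ with probability at least $3/4$, for every $p\in\mathcal P$.

To measure what invariance leaves to be learned, let $N\le G$ be a closed subgroup. For binary $f$ put
$$\delta_f(g)=\mu\{x:f(gx)\ne f(x)\},\qquad \Delta_N(f)=\sup_{g\in N}\delta_f(g).$$
Invariance of $\mu$ gives
$$\delta_f(g^{-1})=\delta_f(g),\qquad \delta_f(gg')\le\delta_f(g)+\delta_f(g'),\qquad |\delta_f(g)-\delta_{f'}(g)|\le2\operatorname{dist}(f,f').\tag{1}$$

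**Definition 1.** A class $H$ of binary functions has *$N$-complexity at most $k$* in a given problem if there is a set $K$ of at most $2^k$ binary $N$-invariant functions such that
$$\operatorname{dist}(f,K)\le3\Delta_N(f)\quad\text{for all }f\in H.$$

An oracle for the $N$-invariant features then leaves at most $2^k$ candidates in $H$, and $m$ labels give error $O(k/m)$.

The condition holds whenever pooling over orbits leaves at most $2^k$ functions. To see this, let $q$ be the conditional expectation of $f$ on the $N$-invariant sets, and let $\bar f=\mathbf 1\{q>1/2\}$ be the pooled function. Since $q$ lies in the closed convex hull of the $N$-translates of $f$,
$$\operatorname{dist}(f,\bar f)\le2\,\mathbb E[q(1-q)]=\|f-q\|_1\le\Delta_N(f).$$
In particular, if $N$ has at most $k$ ergodic components, then every class has $N$-complexity at most $k$.

## 3 Defining the exchange rate

Let $\partial_\nu f$ be the probability that $f$ is not constant on a clip.

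**Definition 2.** For a nontrivial closed subgroup $N\le G$, the *exchange rate* is
$$\kappa(G,N,\nu)=\inf\frac{\partial_\nu f}{\Delta_N(f)}.$$
The infimum runs over all probability-preserving actions of $G$ and all binary $f$ with $\Delta_N(f)>0$.

Such $f$ exist, for instance in the Gaussian action of the regular representation. The infimum is nearly attained, up to a constant, by functions that are far from invariant. The proof is a probabilistic form of Schoenberg's exponentiation.

**Lemma 1.** *For every $\kappa'>\kappa(G,N,\nu)$ there are a probability-preserving action and a binary $\varphi$ with $\Delta_N(\varphi)\ge1/3$ and $\partial_\nu\varphi\le\kappa'$. In particular $\kappa\le3$.*

*Proof.* Choose $f$ on $X$ with $\Delta_N(f)>0$ and $\partial_\nu f\le\kappa'\Delta_N(f)$. Put $\lambda=1/\Delta_N(f)$. Let $G$ act diagonally on $X^{\mathbb N}$, and trivially on an independent Poisson variable $n$ of mean $\lambda$. Define $\varphi=f(x_1)+\dots+f(x_n)$ modulo 2.

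A union bound gives $\partial_\nu\varphi\le\lambda\,\partial_\nu f\le\kappa'$. The number of summands changed by $g$ is Poisson with mean $\lambda\delta_f(g)$, so $\delta_\varphi(g)=(1-e^{-2\lambda\delta_f(g)})/2$. Hence $\Delta_N(\varphi)=(1-e^{-2})/2>1/3$. ∎

Recall that $(G,N)$ has *relative property (T)* if every unitary representation of $G$ with almost invariant vectors has a nonzero $N$-invariant vector. The case $N=G$ is property (T). See Bekka, de la Harpe and Valette (2008) for background, including Gaussian actions.

**Proposition 1.** *If $(G,N)$ has relative property (T), then $\kappa(G,N,\nu)>0$ for some compactly supported pair law $\nu$. Otherwise $\kappa(G,N,\nu)=0$ for every clip law.*

*Proof.* We use the following equivalent form of relative property (T) (Jolissaint, 2005). For each $\gamma>0$ there are a compact $Q\subset G$ and $\eta>0$ such that, in any unitary representation, a unit vector moved at most $\eta$ by $Q$ is within $\gamma$ of an $N$-invariant vector.

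Apply this with $\gamma=1/2$ to $\xi=(-1)^\varphi$, for which $\|g\xi-\xi\|^2=4\delta_\varphi(g)$. It shows that $\sup_Q\delta_\varphi\le\eta^2/4$ implies $\Delta_N(\varphi)\le1/4$. Let $U$ be a compact neighborhood of the identity, and let $\nu$ be normalized right Haar measure on $W=U\cup UQ$. Averaging $\delta_\varphi(g)\le\delta_\varphi(v)+\delta_\varphi(vg)$ over $v\in U$ gives
$$\sup_Q\delta_\varphi\le\frac{2|W|}{|U|}\,\partial_\nu\varphi.$$
So $\kappa=0$ would contradict Lemma 1.

Conversely, let $\xi_t$ be almost invariant unit vectors in a representation with no nonzero $N$-invariant vector. We may take the representation to be real and separable. In its Gaussian action, let $f_t$ indicate that the Gaussian variable attached to $\xi_t$ is positive. Then
$$\delta_{f_t}(g)=\pi^{-1}\arccos\langle g\xi_t,\xi_t\rangle .$$
By dominated convergence, $\partial_\nu f_t\to0$ for every clip law. The point of least norm in the closed convex hull of $N\xi_t$ is $N$-invariant, hence zero. Therefore $\langle g\xi_t,\xi_t\rangle\le1/2$ for some $g\in N$, and $\Delta_N(f_t)\ge1/3$. ∎

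## 4 Shattering by actions

Like Fraser's uniform shattering, our lower bounds use a cube of targets over a common marginal. Here the action must vary with the target, without the clips giving the target away.

Let $G$ act on a probability space $(\Omega,P)$, and let $\Phi:\Omega\to V=\mathbb F_2^D$ be Borel. Give $X=\Omega\times\mathbb F_2$ the product of $P$ and the uniform measure. For $\theta\in V$ define a target and an action by
$$f_\theta(\omega,y)=y+\langle\theta,\Phi(\omega)\rangle,\qquad g\cdot_\theta(\omega,y)=\big(g\omega,\;y+\langle\theta,\Phi(\omega)+\Phi(g\omega)\rangle\big).$$
In the coordinates $(\omega,f_\theta)$, this is the given action times the trivial action on $\mathbb F_2$. So it preserves $f_\theta$, and it preserves the marginal if $P$ is invariant. We call this family the *twisted model* of $\Phi$.

The sampled starting points and moves have a law that does not depend on $\theta$. Given them, the data depend on $\theta$ only through its inner products with certain *revealed vectors*. These are $\Phi(\omega)$ for a labeled example and $\Phi(\omega)+\Phi(g\omega)$ for a frame of a clip. Repetitions within one clip are counted once.

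**Lemma 2.** *Split $V$ into coordinate blocks $V_1,\dots,V_q$ of dimensions $1\le D_1\le\dots\le D_q$. Suppose that:*

1. *$P(\langle\sigma,\Phi\rangle=1)\ge2\epsilon$ whenever the first block of $\sigma$ is nonzero.*
2. *Conditionally on some $\sigma$-field $\mathcal F$, the revealed vectors are independent. Each is either zero or assigned, by $\mathcal F$, to a block in which it is uniform and independent of its other blocks.*
3. *The number $n_\ell$ of vectors assigned to blocks $1,\dots,\ell$ satisfies $\mathbb E\,n_\ell\le D_\ell/(8q)$.*

*Then, for uniform $\theta$, every learner has error at least $\epsilon$ with probability at least $3/8$.*

*Proof.* Fix a nonzero $v_0\in V_1$. Condition on $\mathcal F$ and expose the assigned vectors in order of their blocks. A vector assigned to block $\ell$ lies in the span of $v_0$ and its predecessors with probability at most $2^{n_\ell-D_\ell}$. The probability that some vector assigned to block $\ell$ does so is therefore at most
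$$\min\{1,\;n_\ell2^{n_\ell-D_\ell}\}\le2n_\ell/D_\ell.$$
For the inequality, treat $n_\ell\ge D_\ell/2$ and $n_\ell<D_\ell/2$ separately. By (3), with probability at least $3/4$, the vector $v_0$ lies outside the span of the revealed vectors.

On that event, choose $\sigma$ orthogonal to all revealed vectors with $\langle\sigma,v_0\rangle=1$. This choice does not depend on $\theta$. The parameters $\theta$ and $\theta+\sigma$ produce identical data. By (1) their targets are at distance at least $2\epsilon$, so the output has error at least $\epsilon$ for one of them. ∎

## 5 Two-step and multi-step learning

A model has *type $(d,k)$* if a single class $H$ of at most $2^d$ functions contains all its targets and has $N$-complexity at most $k$ in each of its problems.

**Theorem 1.** *Let $N\le G$ be a nontrivial closed subgroup, $\nu$ any clip law, and $\kappa=\kappa(G,N,\nu)$. For integers $d\ge k\ge1$, with $m\ge1$ labels and $u\ge1$ clips,*
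$$\sup_{\mathcal P\text{ of type }(d,k)}R(\mathcal P)\;\asymp\;\min\Big\{1,\;\frac km+\frac d{m+\kappa u}\Big\}.$$
*The implied constants are universal.*

By Proposition 1, a suitable clip law brings the error down to the oracle rate $k/m$ when $(G,N)$ has relative property (T). Otherwise it stays at the single-step rate $d/m$ for every $\nu$ and $u$.

Theorem 1 is the first case of a result for several steps. Let $G=G_1\times\dots\times G_r$, let $M_i\le G_i$ be nontrivial closed subgroups, and put $N_i=M_1\times\dots\times M_i$. The main case is $M_i=G_i$. A model has *type $(d_0,\dots,d_r)$* if a class $H$ of at most $2^{d_0}$ functions contains all its targets and has $N_i$-complexity at most $d_i$, for each $i$ and in each problem.

Source $i$ supplies $u_i\ge1$ clips from a law $\nu_i$ on $G_i$, with exchange rate $\kappa_i=\kappa(G_i,M_i,\nu_i)$. We treat the $m\ge1$ labels as source $r+1$, with $u_{r+1}=m$ and $\kappa_{r+1}=1$. Starting from $e_0=0$, and reading $1/0$ as $\infty$, define
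$$b_i=\frac1{\kappa_i}\;\min_{0\le j<i}\;\max\Big\{e_j,\frac{d_j}{u_i}\Big\},\qquad e_i=\max\{e_{i-1},b_i\}.\tag{2}$$

**Theorem 2.** *Let $\nu_1$ be any clip law. For $2\le i\le r$, let $\nu_i$ be the pair law uniform on a set $S_i\subset G_i$ of at most $s$ elements. For integers $d_0\ge\dots\ge d_r\ge r$,*
$$\sup_{\mathcal P\text{ of type }(d_0,\dots,d_r)}R(\mathcal P)\;\asymp\;\min\{1,b_{r+1}\}.$$
*The implied constants depend only on $r$ and $s$, and are universal when $r=1$.*

The index $j$ in (2) is the level at which source $i$ is used. A high level offers a small class, but its error $e_j$ is amplified by $1/\kappa_i$. A low level avoids this error and needs more clips. The theorem says that no learner does better than the best choice of levels.

For $r=1$ we have $b_2=\min\{d_0/m,\;\max(d_0/(\kappa_1u_1),\,d_1/m)\}$, which gives Theorem 1.

*Proof of the upper bound.* The multiplicative Chernoff bound gives the following. For $2^{O(d)}$ fixed events and $n$ independent samples, with probability at least $1-1/(8(r+2))$, each probability and its empirical frequency bound one another up to a factor 2 and an additive $O(d/n)$. We use this at most $r+2$ times, so all uses succeed with probability at least $7/8$.

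First apply it to the initial frames of source 1. Since $e_1\ge d_0/(3u_1)$, this determines all distances within $H$ up to a factor 2 and an additive $O(e_1)$.

For as long as $e_i<\infty$, we build lists $L_i\subset H$, depending only on sources $1,\dots,i$, such that:

- $|L_i|\le2^{d_i}$;
- some member of $L_i$ is within $O(e_i)$ of $f_p$;
- every member $f$ has $\Delta_{N_i}(f)=O(e_i)$.

Start with $L_0=H$ and $N_0$ trivial. At step $i$, let $j$ attain the minimum in (2), and put $\beta=\max\{e_j,d_j/u_i\}$. Choose constants $C_1,C_2,C_3$ successively large enough for what follows.

*Filter.* Let $F$ consist of the members of $L_j$ that are nonconstant on at most a fraction $C_1\beta$ of the clips from source $i$. These clips are independent of $L_j$. The member of $L_j$ nearest the target has $\partial_{\nu_i}f=O(e_j)$: for $j=0$ it is the target, and otherwise the clips are pairs and (1) applies. So it belongs to $F$. Every $f\in F$ has $\partial_{\nu_i}f=O(\beta)$, and hence $\Delta_{M_i}(f)=O(\beta/\kappa_i)=O(e_i)$.

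*Match.* Keep the members of $L_{i-1}$ within empirical distance $C_2e_i$ of $F$. The member nearest the target is kept. By (1), every kept $f$ satisfies
$$\Delta_{N_i}(f)\le\Delta_{N_{i-1}}(f)+\Delta_{M_i}(f)=O(e_i).$$

*Cover.* Let $L_i$ be a maximal set of kept functions with pairwise empirical distances above $C_3e_i$. By Definition 1, each is within $O(e_i)$ of one of $2^{d_i}$ fixed functions. Two members of $L_i$ cannot be this close to the same function, so $|L_i|\le2^{d_i}$. By maximality, some member is within $O(e_i)$ of the target.

Finally, let $j$ attain the minimum defining $b_{r+1}$, and minimize the number of mistakes on the labeled examples over $L_j$. The error is $O(e_j+d_j/m)=O(b_{r+1})$. ∎

The lower bound is proved in Appendix A.

**Remark.** The upper bound does not use the ordering of the $d_i$. If all clips are pairs and $H$ only contains a function within $\epsilon$ of the target, the same proof applies with $e_0=\epsilon$.

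## 6 When time sequences replace the oracle

We now drop the finite class and consider general statistical models. For the negative result we also strengthen the learner. An *exploring learner with budget $u$* receives its labeled examples and may then perform $u$ operations, chosen adaptively. Each operation either draws a new unlabeled point or applies an arbitrary element of $G$ to a point already held.

**Theorem 3.**

**(a)** *Suppose $G$ has property (T). There are a compactly supported pair law and a constant $C$, both depending only on $G$, for which the following holds. Let $\mathcal P$ be any model whose actions have at most $k$ ergodic components. If $n\ge1$ labels alone give error $\epsilon$ with probability $7/8$ throughout $\mathcal P$, then $\lceil k/\epsilon\rceil$ labels and $n+\lceil n/\epsilon\rceil$ pairs give error $C\epsilon$ with probability $3/4$.*

**(b)** *Suppose $G$ does not have property (T). For all $d,m\ge1$ there is a model with one marginal and at most $2^d$ targets, in which each action has exactly two ergodic components, namely the label classes. For every budget $u$, every exploring learner with $m$ labels has error at least $\min\{1,d/m\}/64$ with probability above $1/4$ on some problem of this model.*

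In (b), a single label determines the target once the invariant feature is given.

*Proof of (a).* Take the pair law of Proposition 1 with $N=G$. As in Hopkins et al. (2022), run the single-step learner on all $2^n$ labelings of $n$ initial frames. With probability $7/8$, the resulting class $H$ contains a function within $\epsilon$ of the target. It has $G$-complexity at most $k$ by pooling. The Remark, applied to the remaining pairs with $r=1$, gives error $O(\epsilon/\kappa)$. ∎

*Proof of (b).* Let $l\ge0$ be the least integer with $m2^{-l}\le d/8$. Give $Z=\mathbb F_2^l\times\mathbb F_2^d$ the uniform measure. Appendix B constructs a probability-preserving action on a space $\Omega$, together with *ergodic* probability-preserving actions $\alpha_n$ on $\Omega\times Z$, such that
$$\text{for all }g,\omega,z:\qquad \alpha_n(g)(\omega,z)=(g\omega,z)\quad\text{for all large }n.\tag{3}$$
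For $z=(z',z'')$ put $\Phi(\omega,z)=\mathbf 1\{z'=0\}\,z''$. Our model is the union over $n$ of the twisted models of $\Phi$ under $\alpha_n$. The marginal and the targets do not depend on $n$, and the ergodic components are the two label classes.

Consider first the limiting action $(\omega,z)\mapsto(g\omega,z)$. It leaves $\Phi$ unchanged, so moves reveal nothing about $\theta$, however they are chosen. Lemma 2, with one block and only the labels as revealed vectors, gives error at least $2^{-l}/4\ge\min\{1,d/m\}/64$ with probability at least $3/8$.

Now fix $\theta$, the random draws and the learner's internal randomness. The learner makes finitely many moves. By (3), its whole run under $\alpha_n$ agrees with its run under the limiting action for all large $n$. The failure probabilities therefore converge, and they exceed $1/4$ for some $n$ and $\theta$. ∎

Invariance of the marginal is what allows noncompact groups to succeed.

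**Theorem 4.** *Allow arbitrary marginals, and require targets to be constant on orbits.*

**(a)** *If $G$ is compact, and the model has at most $2^d$ targets and at most $k$ orbits in each problem, then $m$ labels and $u$ pairs with Haar-distributed moves give error $O(k/m+d/u)$ with probability $3/4$.*

**(b)** *If $G$ is not compact, the conclusion of Theorem 3(b) holds, with two orbits in place of two ergodic components.*

*Proof.* (a) The targets of the model that are constant on all observed pairs have $\partial_\nu f=O(d/u)$. Let $\bar f(x)$ be the majority value of $f(gx)$ under Haar measure. Then $\operatorname{dist}(f,\bar f)\le2\partial_\nu f$, and there are at most $2^k$ functions $\bar f$. Cover and select as in the proof of Theorem 2.

(b) Let $\Omega=G$, with the left action and the point mass at the identity. Take increasing compact sets $Q_n$ exhausting $G$. Since $G$ is not compact, for each $n$ there are elements $g_z$, $z\in Z$, such that the sets $Q_ng_z$ are disjoint.

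The map $(x,z)\mapsto xg_z$ on $Q_n\times Z$ extends to a Borel bijection $G\times Z\to G$, because the two complements are both countably infinite or both uncountable. Pulling back the left action gives a transitive action $\alpha_n$ satisfying (3). The proof of Theorem 3(b) now applies. ∎

## 7 Applications

**Rotations.** Let $G=N=\mathbb R/\mathbb Z$, with a step uniform in $[0,\tau]$ and $\tau\le1/2$. A half-circle shows that $\kappa\le\tau$. For $t\le\tau/2$, averaging $\delta_f(t)\le\delta_f(v)+\delta_f(v+t)$ over $v\in[0,\tau/2]$ gives $\delta_f(t)\le4\partial_\nu f$. Then (1) gives $\kappa\ge\tau/8$. So for an unknown measure-preserving circle action, about $1/\tau$ pairs are worth one label.

**Translations.** Let $N=\mathbb R^2$. If $G$ is the group of translations, rigid motions or similarities of the plane, then $G$ is amenable. Its regular representation has almost invariant vectors and no nonzero $N$-invariant vector, so $\kappa=0$ for every clip law.

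In contrast, $(\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2,\mathbb R^2)$ has relative property (T), and the projective group $\mathrm{SL}_3(\mathbb R)$ has property (T) (Bekka et al., 2008, Section 1.4). So clips of rigid motion cannot in general replace the translation oracle. Clips of area-preserving affine motion can, provided this larger group preserves the marginal and the label.

**Additive and multiplicative costs.** Let $G=\mathbb Z/n_1\times\mathbb Z/n_2$, with $M_i=G_i$ and unit steps. Then $\kappa_i=1/\lfloor n_i/2\rfloor$: the lower bound follows from (1), and an interval of length $\lfloor n_i/2\rfloor$ attains it. By Theorem 2, up to constant factors, a small error $\epsilon$ can be guaranteed for all models of type $(d_0,d_1,d_2)$ exactly when the sample sizes meet one row of this table.

| Strategy | $\epsilon u_1$ | $\epsilon u_2$ | $\epsilon m$ |
|---|---|---|---|
| Labels only | – | – | $d_0$ |
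| First factor only | $n_1d_0$ | – | $d_1$ |
| Second source used at level 1 | $n_1n_2d_0$ | $n_2d_1$ | $d_2$ |
| Second source used at level 0 | $n_1d_0$ | $n_2d_0$ | $d_2$ |

The third row is the bottom-up approach. It economizes on the second source, but its cost is multiplicative in the group sizes. The fourth row is additive because it uses the second source at the lowest level. There is no intermediate trade-off. The additive bounds of Poggio et al. and Fraser concern different forms of data and are not contradicted.

## 8 Conclusion

For unknown measure-preserving actions, property (T) decides whether time sequences can stand in for an invariance oracle, and a Kazhdan constant sets their price. The recursion (2) also bears on Fraser's discussion of top-down plasticity (Ahissar and Hochstein, 2004). It specifies when new data should be applied to an existing representation and when they should be applied to a lower one.

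The results are worst-case and statistical. Labels are noise-free, the hard actions are measurable rather than smooth, and the learners need not be efficient. We have not determined the multi-step rate for groups that are not direct products, or for arbitrary clip laws at the later steps.

## A The multi-step lower bound in detail

For $r=1$ take $s=1$. The quantity $\min\{1,b_{r+1}\}$ is continuous in the $\kappa_i$. At the cost of a factor 2, we may therefore replace $\kappa_1,\dots,\kappa_r$ by slightly larger positive numbers, to which Lemma 1 applies.

**A chain of levels.** Put $i_0=r+1$ and $a_0=\min\{1,b_{r+1}\}$. Given $i_\ell$ and $a_\ell\le b_{i_\ell}$, put $a_{\ell+1}=\kappa_{i_\ell}a_\ell$. Let $j$ be the largest index below $i_\ell$ with $e_j<a_{\ell+1}$. By (2), $u_{i_\ell}a_{\ell+1}\le d_j$.

If $j=i_\ell-1$, stop and set $q=\ell$. Otherwise $b_{j+1}=e_{j+1}\ge a_{\ell+1}$, and we continue with $i_{\ell+1}=j+1$. This produces $i_0>i_1>\dots>i_q\ge1$ with
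$$u_{i_\ell}a_{\ell+1}\le d_{i_{\ell+1}-1}\quad(0\le\ell<q),\qquad u_{i_q}a_{q+1}\le d_{i_q-1}.\tag{4}$$

Let $\eta>0$ be a small constant depending on $r$ and $s$. Let $B_0$ be an event of probability $\eta a_0$ in a space $\Omega_0$ with trivial action.

If $q=0$, then $ma_0\le d_r$. Take the trivial action and $\Phi=\mathbf 1_{B_0}z$, with $z$ independent and uniform in $\mathbb F_2^{d_r}$. The twisted model has the required type, and Lemma 2 gives error $\eta a_0/4$. Assume from now on that $q\ge1$.

**The model.** The idea is that each level hides the boundary of the level above it.

For $1\le\ell\le q$, Lemma 1 gives an action of $G_{i_\ell}$ on a space $\Omega_\ell$, and a binary $\varphi_\ell$ with
$$\Delta_{M_{i_\ell}}(\varphi_\ell)\ge\tfrac13,\qquad \partial_{\nu_{i_\ell}}\varphi_\ell\le\kappa_{i_\ell}.$$
Let $G$ act on $\Omega_\ell$ through this factor.

For $1\le\ell<q$ we have $i_\ell\ge2$. Let $B_\ell\subset\Omega_\ell$ be the set of points at which some element of $S_{i_\ell}\cup S_{i_\ell}^{-1}$ changes $\varphi_\ell$. Then $P(B_\ell)\le2s\kappa_{i_\ell}$, and $B_\ell$ contains both frames of every pair on which $\varphi_\ell$ changes. In the product of these spaces put $E_\ell=B_0\cap\dots\cap B_{\ell-1}$, so that
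$$P(E_\ell)\le\eta(2s)^{\ell-1}a_\ell.\tag{5}$$

Let $D_\ell=\lfloor d_{i_\ell-1}/r\rfloor$. These numbers are positive and nondecreasing, and $d_{i_\ell-1}\le2rD_\ell$. Add independent uniform coordinates $z_\ell^w\in\mathbb F_2^{D_\ell}$, for $1\le\ell\le q$ and $w\in\mathbb F_2^\ell$, on which $G$ acts trivially. On the resulting space $\Omega$, define $\Phi=(\Phi_1,\dots,\Phi_q)$ by
$$\Phi_\ell=\mathbf 1_{E_\ell}\;z_\ell^{(\varphi_1,\dots,\varphi_\ell)}.$$
We use the twisted model of $\Phi$, with $H=\{f_\theta\}$.

**Its type.** Since $q\le r$, we have $|H|\le2^{d_0}$. Fix the true parameter $\theta$ and a level $i$. Let $\ell^*$ be the number of $\ell\ge1$ with $i_\ell>i$, and put
$$K=\{f_{\theta+\sigma}:\ \sigma_\ell=0\text{ for all }\ell>\ell^*\}.$$
These functions are $N_i$-invariant, because $N_i$ acts trivially on $\Omega_1,\dots,\Omega_{\ell^*}$. Also $|K|\le2^{d_i}$, because $D_\ell\le d_i/r$ for $\ell\le\ell^*$.

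For any other $\sigma$, let $\ell>\ell^*$ be least with $\sigma_\ell\ne0$. Deleting the blocks of $\sigma$ beyond $\ell^*$ changes $f_{\theta+\sigma}$ only on $E_\ell$, and there with probability $1/2$. So $\operatorname{dist}(f_{\theta+\sigma},K)\le P(E_\ell)/2$.

An element $g\in M_{i_\ell}\subset N_i$ moves only the coordinate $\omega_\ell$ of $\Omega$. When $E_\ell$ holds and $g$ changes $\varphi_\ell$, block $\ell$ of $\Phi(\omega)+\Phi(g\omega)$ is uniform and independent of the other blocks. Then $f_{\theta+\sigma}=f_\theta+\langle\sigma,\Phi\rangle$ changes with probability $1/2$. Hence $\Delta_{N_i}(f_{\theta+\sigma})\ge P(E_\ell)/6$, which verifies Definition 1.

**The revealed vectors.** Let $\mathcal F$ be generated by the moves and by all sampled coordinates other than the $z_\ell^w$. Given $\mathcal F$, different observations are independent, and so are the blocks within each revealed vector. There are four cases.

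- A source outside the chain acts trivially and reveals zero.
- A labeled example reveals zero off $B_0$. On $B_0$ its first block is uniform, and we assign it to block 1.
- A pair from source $i_\ell$, with $1\le\ell<q$, reveals zero unless $E_\ell$ holds and $(\varphi_\ell,\mathbf 1_{B_\ell})$ changes. In that case either exactly one frame lies in $B_\ell$, or both do and have different values of $\varphi_\ell$. Either way block $\ell+1$ is uniform, and we assign the vector to it. This has probability at most $2P(E_{\ell+1})$.
- A clip from source $i_q$ reveals zero unless $E_q$ holds and $\varphi_q$ is nonconstant on it. In that case it reveals a single vector, whose block $q$ is $z_q^{(w,0)}+z_q^{(w,1)}$ with $w=(\varphi_1,\dots,\varphi_{q-1})$. We assign it to block $q$. This has probability at most $P(E_q)\kappa_{i_q}$.

By (4) and (5), a source that is assigned to block $\ell$ contributes at most $4r(2s)^r\eta D_\ell$ vectors in expectation. There are at most $r+1$ sources and the $D_\ell$ are nondecreasing, so condition (3) of Lemma 2 holds for small $\eta$.

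Finally, $P(\langle\sigma,\Phi\rangle=1)=\eta a_0/2$ whenever $\sigma_1\ne0$. Lemma 2 gives $R(\mathcal P)\ge\eta a_0/4$, which completes the proofs of Theorems 1 and 2. ∎

## B Groups without property (T) in detail

We construct the ergodic actions in (3). We use the Connes–Weiss theorem in the following form (Bekka et al., 2008, Section 6.3). If $G$ does not have property (T), it has a weakly mixing probability-preserving action on a space $Y$ with sets $A_t$ whose measures stay away from 0 and 1, and for which $P(gA_t\,\triangle\,A_t)\to0$ uniformly on compact subsets of $G$. The use of such sets to make cocycles that are limits of coboundaries goes back to Schmidt (1980).

**Smoothing.** Fix a compact neighborhood $U$ of the identity. Let $\varphi_t(\omega)$ be the majority value of $\mathbf 1_{A_t}(v\omega)$ over $v\in U$, under right Haar measure. Let $Q$ be compact. If
$$\big|\{v\in UQ:\ \mathbf 1_{A_t}(v\omega)\ne\mathbf 1_{A_t}(\omega)\}\big|<|U|/2,$$
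then $\varphi_t(g\omega)=\mathbf 1_{A_t}(\omega)$ for all $g\in Q$. By Markov's inequality, this event has probability tending to 1.

Take increasing compact sets $Q_t$ that contain the identity and exhaust $G$. After passing to a subsequence of the $A_t$, the event for $Q_t$ fails with probability at most $2^{-t}$, and $\mathbb E\varphi_t$ stays away from 0 and 1.

**The actions.** Let $G$ act diagonally on $Y^{\mathbb N}$. By Borel–Cantelli, almost every $\omega$ has the property that, for every $g$, the equality $\varphi_t(g\omega_t)=\varphi_t(\omega_t)$ holds for all but finitely many $t$. This property is $G$-invariant. Let $\Omega$ be an invariant conull Borel set on which it holds.

Let $w_1,w_2,\dots$ run periodically through a basis of $Z$, and put
$$c_n(g,\omega)=\sum_{t\ge n}\big(\varphi_t(g\omega_t)+\varphi_t(\omega_t)\big)w_t,\qquad \alpha_n(g)(\omega,z)=(g\omega,\;z+c_n(g,\omega)).$$
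The sum has finitely many nonzero terms and satisfies the cocycle identity. So $\alpha_n$ is a probability-preserving action, and (3) holds.

**Ergodicity.** Expand an $\alpha_n$-invariant $L^2$ function in the characters of $Z$. Each term $\psi(\omega)\chi(z)$ is itself invariant. For trivial $\chi$, the function $\psi$ is constant, since $\Omega$ is ergodic by weak mixing.

For nontrivial $\chi$, put $\zeta_t(\omega)=\chi(w_t)^{\varphi_t(\omega_t)}$, and for $T\ge n$ put $\psi_T=\psi\prod_{t=n}^T\zeta_t$. Then $\psi_T\chi$ is invariant under $\alpha_{T+1}$. That action is the product of the weakly mixing action on $Y^T$ with an action on the remaining coordinates. Hence $\psi_T$ does not depend on $\omega_1,\dots,\omega_T$.

Since $\psi=\psi_T\prod_{t=n}^T\zeta_t$, independence gives, for $n\le T_0<T$,
$$\big\|\mathbb E[\psi\mid\omega_1,\dots,\omega_{T_0}]\big\|_2\le\|\psi\|_2\prod_{T_0<t\le T}|\mathbb E\zeta_t|.$$
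Infinitely many $t$ have $\chi(w_t)=-1$, and for these $|\mathbb E\zeta_t|$ stays away from 1. So the product tends to zero as $T\to\infty$. All these conditional expectations therefore vanish, and $\psi=0$. Thus $\alpha_n$ is ergodic. ∎
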